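# How many Fréchet means does a random forest need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medoid splits allow a random forest with responses in a metric space to be fitted from the distance matrix, without computing Fréchet means. We determine the statistical price of avoiding these computations in Hadamard spaces. Distances are free, Fréchet means are charged to a budget $Q$, and the model is a tree of fixed depth $s$ in $p$ covariates. Up to the usual estimation error $\log(np)/n$, the minimax risk over all adaptive procedures is of order
$$\frac1{\log (2Q)+n\exp\{-\Theta(p/Q^{1/s})\}}.$$
The risk therefore decays only as $1/\log Q$ until the budget is within logarithmic factors of $p^s$. In a Hilbert space, by contrast, one mean suffices. The bound is attained by enlarging the candidate set of the medoid rule. The lower bound rests on a Hadamard space in which two populations have different Fréchet means, but neither distances nor iterated means of mixed samples distinguish them. A version of the lower bound also holds for positive definite matrices.

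## 1. Introduction

This paper is about the trade-off between the accuracy of a regression method for random objects and the number of Fréchet means that it computes. We find this trade-off for tree models in Hadamard spaces, over all procedures that access the responses through a distance function and a Fréchet mean solver.

Fréchet regression (Petersen and Müller, 2019) estimates the conditional Fréchet mean of a response in a metric space. Random forests (Breiman, 2001) are attractive for this task because their splits can find a few relevant covariates among many. The CART criterion, however, requires two Fréchet means for each candidate split, and each mean is an optimization problem. Capitaine et al. (2024) reduce the count to $2p$ means per split by trying one cut per covariate. Their rule is also used in the forest-weighted estimator of Qiu et al. (2024).

Bulté and Sørensen (2024) remove the means from the fitting altogether. They minimize the Fréchet function of a cell over the observed responses, so that the whole forest is a function of the covariates and the distance matrix. They prove pointwise consistency, and show that their criterion approaches the CART criterion when the Fréchet mean lies in the support of the response. They leave open the rates of convergence and the effect of the medoid approximation on them. Behind this lies a broader question: are Fréchet means needed at all to find good splits, and if so, how many?

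Existing theory does not address this. Rates for forests, as in Qiu et al. (2024) and Zhou (2026), are obtained under conditions on the fitted cells. Dimension-free bounds for Fréchet means in Hadamard spaces (Escande, 2024; Brunel and Serres, 2024; Schötz, 2026) take the weights as given. Oracle lower bounds in geodesically convex optimization (Criscitiello and Boumal, 2023) concern the cost of a single minimization. Closest in spirit are the exponential lower bounds of Bhattacharya et al. (2018) on lists of candidate centres for Euclidean clustering. These cannot bound the number of means that a procedure must compute, since Euclidean distances to means can be read off the distance matrix.

We show that the means are needed. With one relevant covariate, a procedure using fewer than a constant times $p/\log n$ means has worst-case risk at least of order $1/\log Q$, whereas $p$ means give the Euclidean rate. With trees of depth $s$, the required number is $p^s$ up to logarithmic factors. For large $p$ and $s\ge2$ this exceeds what even exact CART computes. The lower bound allows unlimited computation on the covariates and distances, adaptive weights, and means of previously computed means. It uses no complexity assumption.

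The construction draws on three sources. Hiding a large set of low rank in a uniform matroid is a device from oracle lower bounds for submodular functions (Svitkina and Fleischer, 2011). Its linear counterpart is robust subspace recovery (Hardt and Moitra, 2013). We turn it into geometry by putting a piecewise Euclidean metric on the Bergman fan of the matroid (Ardila and Klivans, 2006). For the uniform matroid, nonpositive curvature follows from Moussong (1988), and related results cover modular lattices and semilattices (Chalopin et al., 2020; Hirai, 2021). Our complex has acute edges and its lattice of flats is not modular, so we give a direct proof.

Section 2 defines the model and the budget. Section 3 treats splitting criteria, and Section 4 states the main results. Section 5 describes the three spaces behind the lower bounds, and Section 6 concludes. The appendix contains the proofs.

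## 2. Background

### 2.1. Fréchet regression

A *Hadamard space* $(\Omega,d)$ is a complete CAT(0) space. Examples are Hilbert spaces, the Wasserstein space of the line, phylogenetic tree space, and positive definite matrices with the affine-invariant metric. For a nonzero finite measure $\mu$ with bounded support, the function
$$F_\mu(\omega)=\int d(y,\omega)^2\,\mu(\mathrm dy)$$
has a unique minimizer, the Fréchet mean $\operatorname{bar}(\mu)$.

We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)$, with $X$ uniform on $[0,1]^p$. The regression function $m(x)$ is the Fréchet mean of $Y$ given $X=x$. The risk of an estimator $\hat m$ is $\mathbb E\,d(\hat m(X_0),m(X_0))^2$, where $X_0$ is an independent copy of $X$.

### 2.2. Trees and forests with a budget

Fix an integer $s\ge1$ and $\alpha\in(0,1/64]$. A *tree model* consists of a compact Hadamard space of diameter at most one and a law of $(X,Y)$ such that the conditional law of $Y$ depends only on the leaf containing $X$ in some tree. The tree has depth at most $s$. Its cuts are axis-aligned, and each leaves at least a fraction $\alpha$ of the volume of the cell on either side.

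A *procedure* receives $X_0,X_1,\dots,X_n$ and may randomize. It maintains a list of available points, initially $Y_1,\dots,Y_n$, which it can access only through two operations.

1. It can read the distance between any two available points, at no cost.
2. It can request the Fréchet mean of the available points with any nonnegative weights. The result joins the list as a *computed point*. The cost is one, plus the number of previously computed points that receive positive weight.

The operations may be chosen adaptively, and the prediction is one of the available points. Any weighted mean of the responses costs one, and a point on a geodesic costs at most three. The Fréchet forests of Capitaine et al., Qiu et al., and Bulté and Sørensen are procedures in this sense. The medoid forest has cost one, for the mean that forms its prediction.

We write $R_n(p,Q)$ for the infimum, over procedures of total cost at most $Q$, of the supremum of the risk over tree models. Throughout, $c$ and $C$ are positive constants depending only on $s$ and $\alpha$.

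## 3. Splitting criteria in Hadamard spaces

Consider a cell containing $N$ observations, a split $(j,z)$ into subcells $C_l$ and $C_r$, and a candidate set $\Gamma\subset\Omega$. Define
$$\operatorname{err}_\Gamma(j,z)=\frac1N\Big\{\min_{\omega\in\Gamma}\sum_{X_i\in C_l}d(Y_i,\omega)^2+\min_{\omega\in\Gamma}\sum_{X_i\in C_r}d(Y_i,\omega)^2\Big\}.$$
The choice $\Gamma=\Omega$ gives CART, and $\Gamma=\{Y_1,\dots,Y_n\}$ gives the medoid rule.

In a Hilbert space, weights summing to one satisfy
$$\Big\|y-\sum_iw_iY_i\Big\|^2=\sum_iw_i\|y-Y_i\|^2-\frac12\sum_{i,j}w_iw_j\|Y_i-Y_j\|^2,\tag{1}$$
so even the CART criterion is a function of the distance matrix. A bounded amount of curvature can remove all information from that matrix.

**Proposition 1.** Let $p\ge8\log(4n)$. There are a Hadamard manifold with sectional curvatures in $[-1,0]$ and $p$ laws of $(X,Y)$ with the following properties. The responses lie in a set of diameter less than two. Under the $j$th law, $Y$ depends on $X$ only through $\mathbb 1\{X^{(j)}\le1/2\}$. Every weighted Fréchet mean of the responses whose weights depend only on the covariates, the distance matrix and independent randomness has risk at least $1/128$ under one of these laws.

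A natural repair is to use means of small random subsamples as candidates. This sampling idea comes from clustering (Inaba et al., 1994; Kumar et al., 2010), and it needs no condition on the support.

**Proposition 2.** Fix any data in a Hadamard space of diameter at most one. Call a split admissible if each subcell has at least $\alpha N$ observations, and suppose that one exists. Let $\Gamma$ consist of the Fréchet means of $Q$ independent samples of size $q\ge1$, drawn with replacement from the cell, where $\alpha^q\ge Q^{-1/2}$. If $(\hat\jmath,\hat z)$ minimizes $\operatorname{err}_\Gamma$ over admissible splits, then
$$\mathbb E\operatorname{err}_\Omega(\hat\jmath,\hat z)\le\min_{(j,z)\text{ admissible}}\operatorname{err}_\Omega(j,z)+\frac2q+e^{-\sqrt Q}.$$

With the largest allowed $q$, the error is of order $1/\log Q$. The next section shows that this slow rate is the best possible for prediction until the budget is comparable to that of an exhaustive search.

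## 4. Minimax theory

For $a>0$, put
$$\psi_a=\frac1{\log(2Q)+n\exp(-a\,p/Q^{1/s})}.$$

**Theorem 1.** For all integers $n\ge2$, $Q\ge1$ and $p\ge\max\{2,s,\log^2n\}$,
$$c\min\Big\{1,\ \psi_c+\frac{\log p}n\Big\}\le R_n(p,Q)\le C\Big\{\psi_C+\frac{\log(np)}n\Big\}.$$

The procedure in the upper bound computes at most $Q$ means of subsamples, chosen without looking at the responses. It then fits a least squares tree with leaf values among these candidates, using distances only.

When $\log^2(np)=o(n)$, the theorem has three consequences.

* If $Q\le(cp/\log n)^s$, then $R_n(p,Q)$ is of order $1/\log(2Q)$. In particular, it is bounded away from zero for $Q=1$.
* A risk of order $\log(np)/n$ requires $Q$ to be at least of order $\{p/\log\log(np)\}^s$.
* The budget $Q=p^s$ gives risk at most $C\log(np)/n$.

By (1), in a Hilbert space the procedure with budget $p^s$ can be simulated from the distance matrix up to its final prediction. There, the risk $C\log(np)/n$ is attained with $Q=1$.

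The logarithmic lower bound is insensitive to the pricing of iterated means. A procedure that makes $Q$ requests of any kind has cost at most $Q^2$. Its worst-case risk is therefore at least $c/\log(2Q)$ whenever $Q^2\le(cp/\log n)^s$. The bound also persists under the regularity assumptions of Bulté and Sørensen, as shown at the end of Section A.5. It does not contradict their consistency theorem, in which $p$ and the law are fixed.

The space used for Theorem 1 is singular. The same obstruction occurs for covariance matrices if distances carry an arbitrarily small error.

**Theorem 2.** Let $n\ge2$, $p\ge s$, $1\le Q\le(cp/\log n)^s$ and $\sigma>0$. Consider procedures that request at most $Q$ weighted means of the responses, and that read each distance once, with an independent $N(0,\sigma^2)$ error. There is a closed ball $\Omega$ in the space of $r\times r$ positive definite matrices, with $r\le C\log(2Q)$ and the affine-invariant metric rescaled to diameter one, such that every such procedure has risk at least $c/\log(2Q)$ in some tree model on $\Omega$. The constants do not depend on $\sigma$.

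## 5. Three response spaces

### 5.1. Products of hyperbolic spaces

Let $y_1,\dots,y_N$ be points of the hyperbolic space $\mathbb H^N$ at distance one from a point $o$, in orthogonal directions. Their mutual distance $D$ satisfies $\cosh D=\cosh^21$, so that $3/2<D<2$. Put $t=\sqrt{D^2-2}>1/2$. In $\mathbb H^N\times\mathbb H^N\times\mathbb R$, the $2N$ points
$$a_i=(y_i,o,0),\qquad b_i=(o,y_i,t)\tag{2}$$
are all at mutual distance $D$. Nevertheless, the means of the two groups are at least $t$ apart. This gives Proposition 1. A few midpoints would reveal the groups, so Theorem 1 needs a space in which much larger configurations look alike.

### 5.2. A folded cone

Let $E$ be a finite set with $|E|\ge r$. The *uniform cone* $\mathcal U(r,E)$ is the set of $x\in[0,\infty)^E$ with fewer than $r$ nonzero coordinates. It is a union of simplicial cones, called cells, generated by the coordinate vectors $e_i$. Give each cell the inner product
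$$\langle e_i,e_j\rangle=\delta_{ij}-1/r,\tag{3}$$
and give the union the length metric. Any $r$ generators then span a copy of $\mathbb R^{r-1}$, in which they form a regular simplex centred at the origin.

Now let $E=A\sqcup B$ and $1\le k<r$, with $|A|\ge k$ and $|B|\ge r$. We modify the cone so that any $k$ generators from $A$ have the same sum $u$. The *folded cone* $\mathcal C(r,k,A,B)$ consists of the formal sums $x+tu$, with $x\in\mathcal U(r,E)$ and $t\ge0$, such that
$$|A\cap\operatorname{supp}x|<k,\qquad\text{and}\qquad|B\cap\operatorname{supp}x|<r-k\ \text{ if }t>0.$$
Its cells carry the inner product given by (3) and
$$\langle u,e_i\rangle=\mathbb 1\{i\in A\}-k/r,\qquad\langle u,u\rangle=k(1-k/r).\tag{4}$$
We again use the length metric.

**Proposition 3.** The uniform and folded cones are Hadamard spaces.

The proof of Theorem 1 takes $k=r/2$. Responses are drawn from $A$ in one leaf and from $B$ elsewhere. The mean in that leaf is $u/k$, at distance $r^{-1/2}$ from the origin. A computation in which $A$ is not heavily over-represented gives exactly the same result as in the uniform cone, where all generators are interchangeable. Without knowing the leaf, a procedure can over-represent $A$ by luck, which takes about $e^{cr}$ attempts, or by guessing the relevant covariates.

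### 5.3. Positive definite matrices

For Theorem 2, the responses are spiked covariance matrices $\exp(\beta vv^\top)$, where $v\in\mathbb R^r$ is a unit vector and $\beta$ is large. In one leaf, $v$ is uniform on the sphere of a subspace $W$ of dimension $r/2$. Elsewhere it is uniform on the whole sphere. The subspace plays the role of $u$: it cannot be detected from linear dependencies among $r$ vectors of which at most $r/2$ lie in $W$.

## 6. Discussion

No splitting rule based on the distance matrix can match the Euclidean rate uniformly over Hadamard spaces, and a small number of additional means does little to help. For a single split, a cost linear in $p$, as in the rule of Capitaine et al. (2024), is necessary up to an iterated logarithm.

These are worst-case statements. The hard spaces depend on $n$ and $Q$, and the matrices in Theorem 2 are very ill-conditioned. A method that uses coordinates of the responses is not subject to the lower bounds. The upper bound counts only Fréchet means, and its search over trees is exhaustive. Its estimation term is $\log(np)/n$, against $(\log p)/n$ in the lower bound.

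It remains open how the trade-off improves under a fixed lower curvature bound. Proposition 1 shows that some means are still needed, but the logarithmic rate need not persist. Positively curved spaces, including spheres and multivariate Wasserstein spaces, are not treated here.

## Appendix A. Proofs

### A.1. Statement of useful theorems

The following facts hold for probability measures with bounded support in a Hadamard space (Sturm, 2003, Propositions 4.4 and 6.1, Theorem 6.3).

* **(F1)** $F_\mu(\omega)-F_\mu(\operatorname{bar}\mu)\ge d(\omega,\operatorname{bar}\mu)^2$.
* **(F2)** $d(\operatorname{bar}\mu,\operatorname{bar}\mu')\le W_1(\mu,\mu')$, where $W_1$ is the Wasserstein distance.
* **(F3)** The mean lies in every closed convex set containing the support.

Since geodesics are unique, the fixed set of a group of isometries is closed and convex. We also use the following (Bridson and Haefliger, 1999, Chapter I.7 and Theorems II.3.14 and II.5.4).

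* **(F4)** The Euclidean cone over $\Lambda$ is CAT(0) if and only if $\Lambda$ is CAT(1). A finite piecewise spherical complex is CAT(1) if and only if its vertex links are CAT(1) and it has no closed geodesic of length less than $2\pi$. Geodesics in such a complex consist of finitely many arcs, each within a cell. A CAT(1) space has no closed local geodesic of length less than $2\pi$.

The next lemma is the leave-one-out argument used by Escande (2024) and Schötz (2026).

**Lemma 1.** Suppose that $\operatorname{diam}\Omega\le1$. Let $Z_i$ be independent with law $\mu$, and let $w_i\ge0$ be fixed weights summing to one. Then $\hat\omega=\operatorname{bar}(\sum_iw_i\delta_{Z_i})$ satisfies $\mathbb EF_\mu(\hat\omega)\le\min F_\mu+2\sum_iw_i^2$.

*Proof.* Let $\hat\omega^{(i)}$ be the mean after replacing $Z_i$ by an independent copy. By (F2), $d(\hat\omega,\hat\omega^{(i)})\le w_i$. Hence
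$$\mathbb EF_\mu(\hat\omega)=\sum_iw_i\,\mathbb Ed(Z_i,\hat\omega^{(i)})^2\le\mathbb E\sum_iw_id(Z_i,\hat\omega)^2+2\sum_iw_i^2.$$
Replacing $\hat\omega$ by $\operatorname{bar}\mu$ can only increase the first term on the right. ∎

### A.2. Splitting rules and the upper bound

*Proof of Proposition 1.* Use (2) with $N=2n^2$. Draw $I_1,\dots,I_n$ uniformly from $\{1,\dots,N\}$, independently of each other and of the covariates. Under the $j$th law, set $Y_i=a_{I_i}$ if $X_i^{(j)}\le1/2$, and $Y_i=b_{I_i}$ otherwise.

By Hoeffding's inequality, the following event has probability at least $1-1/4-ne^{-p/8}\ge1/2$: the $I_i$ are distinct, and each $X_i$ lies on the opposite side of $1/2$ from $X_0$ in at least $p/4$ coordinates. On this event the distance matrix does not depend on $j$, and so neither do the normalized weights $w_i$. The error in the last coordinate of the prediction is
$$t\sum_iw_i\,\mathbb 1\{X_i^{(j)}\text{ and }X_0^{(j)}\text{ are on opposite sides of }1/2\}.$$
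Its average over $j$ is at least $t/4$. By Jensen's inequality, the average risk is at least $t^2/32\ge1/128$. ∎

*Proof of Proposition 2.* Fix a subcell of an optimal admissible split. The probability that none of the $Q$ samples lies entirely in it is at most $(1-\alpha^q)^Q\le e^{-\sqrt Q}$. The first sample that does is an independent sample from the empirical law of that subcell. Apply Lemma 1 to both subcells and use $\operatorname{err}_\Omega\le\operatorname{err}_\Gamma$. ∎

*Proof of the upper bound in Theorem 1.* We may assume $Q\le p^s$, because the bound at $Q=p^s$ is already of order $\log(np)/n$. We may also assume that $Q$ exceeds a large constant. Otherwise $p\ge\log^2n$ makes $\psi_C$ bounded below for large $C$, and the claim is trivial.

Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and put $Q'=\lfloor Q/2\rfloor$. We build a candidate set $\Gamma$ from the first part. For a true leaf with response law $\mu$, write $\Delta=\min_\Gamma F_\mu-\min_\Omega F_\mu\le1$. The leaf has volume at least $\alpha^s$.

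*Random subsamples.* Include the means of $Q'$ samples of size $q$, drawn with replacement, where $q$ is the largest integer with $(\alpha^s/2)^q\ge Q'^{-1/2}$. Except with probability $e^{-cn}$, the leaf contains $N\ge\alpha^sn_1/2$ observations. In that case one of the samples lies in the leaf, except with probability $e^{-\sqrt{Q'}}$. The weights that the first such sample gives to the observations satisfy $\mathbb E\sum_iw_i^2\le1/q+1/N$. Lemma 1 gives
$$\mathbb E\Delta\le C/\log(2Q)+C/n.\tag{5}$$

*Boxes.* Divide $[0,1]$ into $G=\lceil2\alpha^{-s}\rceil$ equal bins. Every side of a leaf contains a bin, and at most $s$ sides differ from $[0,1]$. Let $M$ be the largest prime with $s^2(GM)^s\le Q'$. By Bertrand's postulate, $\max\{s^2,cQ^{1/s}\}\le M\le p$. If $M<\sqrt p$, then $p/Q^{1/s}\ge c\log n$, and (5) already gives $\mathbb E\Delta\le C(\psi_C+1/n)$.

Otherwise put $g=\lceil p/M\rceil\le M$. Label the covariates by distinct pairs $(a,b)\in\{0,\dots,g-1\}\times\mathbb Z_M$. For each $\lambda\in\{0,\dots,s^2-1\}$, the value of $b+\lambda a$ modulo $M$ divides them into $M$ blocks of size at most $g$. Two covariates share a block for at most one $\lambda$. Hence any $s$ covariates lie in different blocks for some $\lambda$.

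For each $\lambda$, each choice of $s$ blocks and each choice of one bin per block, form the box in which every covariate of a chosen block lies in that block's bin. Add to $\Gamma$ the mean of the responses in each nonempty box. This uses at most $Q'$ means. Every leaf contains one of the boxes, and each box has volume at least $G^{-sg}$. If $N'$ is the binomial number of observations in that box, Lemma 1 gives
$$\mathbb E\Delta\le\mathbb E\min\{1,2/N'\}\le\mathbb E\frac3{N'+1}\le\frac{3G^{sg}}{n_1}\le\frac Cn\exp(Cp/Q^{1/s}).$$
Together with (5), this again yields $\mathbb E\Delta\le C(\psi_C+1/n)$.

*Selection.* Let $\mathcal F$ be the set of trees of depth at most $s$, with cuts at multiples of $1/n$ and leaf values in $\Gamma$. Then $\log|\mathcal F|\le C\log(np)$. Let $\hat m$ minimize the squared loss over $\mathcal F$ on the second part of the sample. This uses distances only.

Condition on $\Gamma$, and put $\ell_f=d(Y,f(X))^2-d(Y,m(X))^2$ and $\mathcal E(f)=\mathbb E\ell_f$. By (F1), $\mathcal E(f)$ bounds the risk of $f$. Moreover $|\ell_f|\le\min\{1,2d(f(X),m(X))\}$, so $\mathbb E\ell_f^2\le4\mathcal E(f)$. It follows that $\mathbb Ee^{-\ell_f/8}\le e^{-\mathcal E(f)/16}$. Writing $\bar\ell_f$ for the empirical average, we obtain
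$$\mathbb E\max_{f\in\mathcal F}\{\mathcal E(f)/2-\bar\ell_f\}\le8\log|\mathcal F|/n_2,$$
and hence
$$\mathbb E\,\mathcal E(\hat m)\le2\min_{f\in\mathcal F}\mathcal E(f)+16\log|\mathcal F|/n_2.$$
Round the cuts of the true tree to the grid, and give each leaf its best candidate. Rounding changes the leaf of $X$ with probability at most $2^s/n$. Averaging over $\Gamma$ therefore gives $\mathbb E\min_f\mathcal E(f)\le C(\psi_C+1/n)$. ∎

### A.3. Curvature of the folded cone

*Proof of Proposition 3.* We treat both cones together. For the uniform cone, take $B=E$ and omit $A$ and $u$.

*Charts.* Let $D\subset E$ have $r$ elements, at most $k$ of them in $A$. Let $V_D$ be $\mathbb R^D$ modulo the constant vectors, with inner product (3). Represent $v\in V_D$ so that its smallest coordinate is zero. If $|D\cap A|<k$, regard $v$ as a point of the cone. If $|D\cap A|=k$, send it to $(v-t\mathbb 1_{D\cap A})+tu$, where $t=\min_{i\in D\cap A}v_i$.

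This identifies the Euclidean space $V_D$ with a union of cells. By (3) and (4) it preserves the inner product on each cell, and so it preserves lengths of paths. Given a cell and $j\in B$, some chart with $j\in D$ contains the cell. In particular, the inner products are positive definite.

*Links.* We use induction on $r$. For $r\le2$ the cones are trees. For $r\ge3$, let $\Lambda$ be the complex of points of norm one. The cone over a vertex link is obtained by projecting the cells at that vertex orthogonally to it. From (3) and (4), these cones are:

* $\mathcal U(r-1,E\setminus\{i\})$ at any $e_i$ in the uniform cone;
* $\mathcal C(r-1,k-1,A\setminus\{i\},B)$ at $e_i$ with $i\in A$, which is a vertex only if $k\ge2$;
* $\mathcal C(r-1,k,A,B\setminus\{j\})$ at $e_j$ with $j\in B$ if $k<r-1$, and $\mathcal U(r-1,E\setminus\{j\})$ if $k=r-1$;
* $\mathcal U(k,A)\times\mathcal U(r-k,B)$ at $u$.

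Indeed, projecting orthogonally to $e_i$ replaces $r$ by $r-1$ in (3). Projecting orthogonally to $u$ gives inner products $\delta_{ij}-1/k$ within $A$, $\delta_{ij}-1/(r-k)$ within $B$, and zero between them. All vertex links are therefore CAT(1). By (F4), it remains to exclude a closed geodesic $\gamma$ in $\Lambda$ of length $\ell<2\pi$. Regard such a $\gamma$ as an $\ell$-periodic curve of unit speed.

*Coordinates along a geodesic.* Call a continuous function *sine-concave* if it is piecewise of the form $a\cos\theta+b\sin\theta$ and its derivative has no upward jumps. On an interval of length less than $\pi$ with centre $\theta_0$, such a function divided by $\cos(\theta-\theta_0)$ is concave in $\tan(\theta-\theta_0)$. This gives:

(∗) A sine-concave function that vanishes at both ends of an interval shorter than $\pi$ is nonnegative on it.

At a point $x+tu$ of $\Lambda$, define
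$$h_*=-\frac1r\Big(\sum_ix_i+kt\Big)<0,\qquad h_j=x_j+h_*\quad(j\in B).$$
Then $h_j=\langle\cdot,e_j\rangle$ in any chart with $j\in D$. Also $h_*=\min_{j\in B}h_j$, because $|B|\ge r$. We claim that $h_j$ is sine-concave along $\gamma$, and that its derivative has no jump where $x_j>0$.

Let $z$ be a point of $\gamma$, and let $v_-$ and $v_+$ be the unit directions in which $\gamma$ leaves $z$ backwards and forwards. Choose two charts with $j\in D$, one containing each adjacent arc. For small $\varepsilon>0$, the vector $z+\varepsilon e_j$ represents the same point in both charts. This is clear if $e_j$ and the smallest cell containing $z$ generate a cell. Otherwise, in both charts $e_j$ is minus the sum of the generators of that smallest cell, where those from $A$ are omitted if $u$ is present.

Reroute $\gamma$ near $z$ through the normalization of $z+\varepsilon e_j$, using a spherical arc in each chart. The derivative of the length at $\varepsilon=0$ is $-\langle e_j,v_-\rangle-\langle e_j,v_+\rangle$. It must be nonnegative, and it is minus the jump of $(h_j\circ\gamma)'$. If $x_j>0$, negative $\varepsilon$ is allowed too, so the jump is zero. This proves the claim. As a minimum of sine-concave functions, $h_*$ is also sine-concave along $\gamma$.

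*No short closed geodesic.* There are three cases.

Suppose first that $x_j>0$ everywhere on $\gamma$ for some $j\in B$. Then $h_j\circ\gamma$ is a sinusoid of period $\ell<2\pi$, so it vanishes. The other generators have negative inner product with $e_j$. The set $\{h_j=0\}$ in the cells of $\Lambda$ at $e_j$ is therefore a copy of the link of $e_j$. The curve $\gamma$ is a closed local geodesic of this CAT(1) space, contradicting (F4).

Suppose next that some $x_j$, $j\in B$, is positive on an interval $(\theta_0,\theta_1)$ and zero at its ends. Then $\theta_1\le\theta_0+\ell$, and $h_j$ is a single sinusoid on this interval. Applying (∗) to $h_*-h_j=-x_j$ gives $\theta_1-\theta_0\ge\pi$. Since $h_j$ is negative at both ends, it has two consecutive zeros $\theta_2$ and $\theta_2+\pi$ inside the interval. By periodicity it vanishes at both ends of $[\theta_2+\pi,\theta_2+\ell]$. This interval is shorter than $\pi$ and contains $\theta_1$, where $h_j<0$. This contradicts (∗).

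In the remaining case, all coordinates in $B$ vanish on $\gamma$, which is impossible in the uniform cone. In the folded cone, every arc then lies in a cell containing $u$. Varying $z$ to $z+\varepsilon u$ shows that $\langle\gamma,u\rangle$ is sine-concave. It is positive by (4), so its derivative is strictly decreasing. This contradicts periodicity. ∎

### A.4. Computations that do not see the fold

From now on, $\kappa\ge1$ is an integer, $k=4\kappa$, $r=8\kappa$ and $|A|,|B|\ge4r$. Write $\mathcal U$ and $\mathcal C$ for the two cones, and put $K_S=\{x\in\mathcal U:\operatorname{supp}x\subset S\}$. If $|E\setminus S|\ge r$, then $K_S$ is the fixed set of the permutations of $E\setminus S$, so it is convex in $\mathcal U$.

A *test* is a vector $\nu\in[0,1]^E$ with sum at most $r$. It is *passed* if $\sum_{i\in A}\nu_i\le\kappa$. Sets of at most $r$ elements are tests through their indicators. A point of $\mathcal U$ is *safe* if its support passes. Safe points belong to $\mathcal C$ as well, and every $e_i$ is safe.

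**Lemma 2.**

1. If $|S|\le3r$ and $|S\cap A|<k$, then $K_S$ is convex in both cones and inherits the same metric from both. In particular, measures on $K_S$ have the same mean in both.
2. In $\mathcal C$, the mean of the uniform law on $\{e_i:i\in A\}$ is $u/k$.
3. Every safe $x$ satisfies $d_{\mathcal C}(x,u/k)^2\ge3/(4r)$.

*Proof.* The set $K_S^+=\{x+tu\in\mathcal C:\operatorname{supp}x\subset S\}$ is the fixed set of the permutations of $A\setminus S$ and of $B\setminus S$. It is therefore convex. Choose a $k$-set $A'$ with $S\cap A\subset A'\subset A$. Replacing $u$ by $\mathbb 1_{A'}$ maps each cell of $K_S^+$ isometrically into $\mathcal U$, so this map is 1-Lipschitz. Thus $d_{\mathcal U}\le d_{\mathcal C}$ on $K_S$. Conversely, a $\mathcal U$-geodesic with ends in $K_S$ stays in $K_S$ and has the same length in $\mathcal C$. With (F3), this proves the first statement.

By symmetry, the mean in the second statement has the form $tu$. The convex set $K^+_{\{i\}}$ is a Euclidean sector, so $d(tu,e_i)$ is minimized at $t=\langle u,e_i\rangle/\langle u,u\rangle=1/k$.

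For the third statement, take $S=\operatorname{supp}x$ and two choices $A',A''$ with $A'\cap A''=S\cap A$. The two Lipschitz maps and the triangle inequality give
$$2d_{\mathcal C}(x,u/k)\ge d_{\mathcal U}(\mathbb 1_{A'}/k,\mathbb 1_{A''}/k)=\frac{\sqrt{2(k-|S\cap A|)}}k.$$
The equality holds because $A'\cup A''$ lies in an $r$-set $D$, and $K_D$ is a convex Euclidean subspace of $\mathcal U$. Now use $|S\cap A|\le k/4$. ∎

A mean of many points need not involve only a small set $S$. We reduce it to small computations by a stationary form of the cyclic proximal point method (Bačák, 2014).

**Lemma 3.** Let $\mu=\mu_1+\dots+\mu_L$, where the $\mu_l$ are nonzero, finitely supported measures on a Hadamard space. For $\eta>0$, put $J_l(y)=\operatorname{bar}(\delta_y+\eta\mu_l)$. There is a unique cycle $y_0,\dots,y_L=y_0$ with $y_l=J_l(y_{l-1})$. It lies in every nonempty closed set preserved by all the $J_l$, and $y_0\to\operatorname{bar}\mu$ as $\eta\to0$.

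*Proof.* By (F2), each $J_l$ is a strict contraction. This gives the cycle and its location. In particular, it lies in a fixed ball containing the support of $\mu$, and (F2) gives $d(y_l,y_{l-1})=O(\eta)$. With $z=\operatorname{bar}\mu$, (F1) implies
$$d(y_l,z)^2+\eta F_{\mu_l}(y_l)\le d(y_{l-1},z)^2+\eta F_{\mu_l}(z).$$
Summing around the cycle gives $\sum_lF_{\mu_l}(y_l)\le F_\mu(z)$. Hence $F_\mu(y_0)\le F_\mu(z)+O(\eta)$, and (F1) completes the proof. ∎

We also need a decomposition of a weight vector $w\ge0$:
$$w=b+\tau\nu,\qquad b_i=(w_i-\tau)_+,\qquad H=\operatorname{supp}b.\tag{6}$$
If $w$ has fewer than $r$ positive entries, take $\tau=0$ and $\nu=0$. Otherwise choose $\tau>0$ so that the entries $\nu_i=\min\{w_i/\tau,1\}$ sum to $r$. Both $H$ and $\nu$ are tests.

If $\nu\ne0$ passes, it is a convex combination of indicators of $r$-sets $S\supset H$ that pass. This follows by systematic sampling. Lay consecutive half-open intervals of lengths $\nu_i$ on $[0,r)$, starting with those from $A$. Select the intervals hit by $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. This selects $r$ indices, at most $\kappa$ of them in $A$, and selects $i$ with probability $\nu_i$.

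**Lemma 4.** Let $\mu=\sum_iw_i\delta_{e_i}+\sum_{l=1}^L\lambda_l\delta_{x_l}$ be a nonzero measure on $\mathcal U$. There are at most $L+3$ tests, chosen without reference to $A$, with the following property. If they are passed and the $x_l$ are safe, then the mean of $\mu$ in $\mathcal U$ is safe and equals its mean in $\mathcal C$. If $\mu$ is supported in $K_O$ with $|E\setminus O|\ge r$, the tests are supported in $O$.

*Proof.* The first two tests are $H$ and $\nu$ from (6). Suppose that they are passed.

*Step 1.* We show that for safe $y$ and any $a>0$, the measure $\delta_y+a\sum_iw_i\delta_{e_i}$ has the same mean in both cones. Decompose it into $\delta_y$, a measure on the generators in $H$, and uniform measures on $r$-sets $S$ that pass. Put $T=H\cup\operatorname{supp}y$. Each set $T\cup S$ has at most $3r$ elements, of which at most $3\kappa<k$ lie in $A$. By Lemma 2, each map of Lemma 3 for this decomposition takes the same value in both cones at every $y'\in K_T$.

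These maps preserve $K_T$. For the first two kinds of piece, this follows from convexity. For a uniform measure on $S$, let $z$ be the image of $y'$ in $\mathcal U$. Its support lies in $S\cup\operatorname{supp}y'$. Suppose that $z_j>0$ for some $j\in S\setminus\operatorname{supp}y'$. Since $|S|=r$, there is $i\in S$ with $z_i=0$. The geodesic from $y'$ to $z$ then meets $\{x_i=x_j\}$. Reflecting its remaining part shows that exchanging $z_i$ and $z_j$ does not increase the distance to $y'$. The exchange also preserves the uniform measure on $S$. It therefore gives a second minimizer, which is impossible. Hence $\operatorname{supp}z\subset\operatorname{supp}y'$.

The cycles in the two cones thus coincide and lie in $K_T$. By Lemma 3, the two means coincide.

*Step 2.* Apply Lemma 3 to $\mu$ in $\mathcal U$, taking as pieces the nonzero measures among $\sum_iw_i\delta_{e_i}$ and the $\lambda_l\delta_{x_l}$. This cycle does not depend on $A$. Choose a sequence $\eta\to0$ along which the supports of its at most $L+1$ points are constant. These supports are the remaining tests.

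If they are passed, every step of the cycle gives the same result in $\mathcal C$, by Step 1 or by Lemma 2. The cycle is therefore also the cycle in $\mathcal C$. Along the sequence, $y_0$ stays in one set $K_S$ of safe points, on which the metrics agree. Its limit is safe and is the mean in both cones. The last assertion follows from the convexity of $K_O$. ∎

### A.5. The lower bound

Put
$$\delta=\frac{128^{-s}}4,\qquad\rho=\Big(\frac\delta{3Q}\Big)^{1/s},\qquad\kappa=\Big\lceil2\log\frac e\rho+\log\frac1\delta+ne^{-\rho p/64}\Big\rceil.\tag{7}$$
Then $r=8\kappa\le C/\psi_c$ for small enough $c$. We now consider tests indexed by the observations. Say that $\nu\in[0,1]^n$, with sum at most $r$, *detects* covariate $j$ if
$$\sum_i\nu_i\,\mathbb 1\{X_i^{(j)}\le1/64\}>\kappa.$$

**Lemma 5.** If $\rho p\ge64$, then with probability at least $1-\delta$, no test detects more than $\rho p$ covariates.

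*Proof.* Let $g=\lfloor\rho p\rfloor+1$. Suppose that a test detects $g$ covariates. By linearity, some set of $\min\{r,n\}$ observations has more than $\kappa g$ entries $X_i^{(j)}\le1/64$ in these covariates. For fixed observations and covariates, the binomial tail bound shows that this has probability at most $(e/8)^{\kappa g}\le e^{-\kappa g}$.

There are at most $(e/\rho)^g\le e^{\kappa g/2}$ choices of covariates. The number of choices of observations is at most
$$(e\max\{1,n/r\})^r\le e^{r(1+\rho p/64)}\le e^{\kappa g/4}.$$
The union bound gives $e^{-\kappa g/4}\le\delta$. ∎

*Proof of the lower bound in Theorem 1.* The bound $c\min\{1,(\log p)/n\}$ is classical. Take $\Omega=[0,1]$, and let $Y$ be Bernoulli with mean $1/2\pm\varepsilon$ according to the side of $1/2$ on which $X^{(j)}$ lies. These $p$ regression functions and the constant $1/2$ are at mutual $L_2$ distance at least $\varepsilon$. The Kullback–Leibler divergences from the constant model are $O(n\varepsilon^2)$. Theorem 2.5 of Tsybakov (2009) applies with $\varepsilon^2=c\min\{1,(\log p)/n\}$.

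If $\rho p<64$, then $\psi_c\le e/n$ for small $c$, and we are done. Assume that $\rho p\ge64$. It remains to prove a lower bound $c/r$.

*The models.* Take $|A|=|B|\ge4r+n^2/\delta$. Let $\Omega$ be the closed unit ball about the origin of $\mathcal C$, with the metric halved. Choose an $s$-set $J$ of covariates uniformly at random, and put
$$\varphi(x)=\mathbb 1\{x^{(j)}\le1/64\text{ for all }j\in J\}.$$
Given $X=x$, let $Y$ be a uniform generator from $A$ with probability $\varphi(x)$, and a uniform generator from $B$ otherwise. Each $J$ gives a tree model. By Lemma 2, $m(x)=u/k$ wherever $\varphi(x)=1$. With probability at least $1-\delta$, the responses are distinct.

*The reference run.* Run the procedure with the same covariates and randomness, but with $n$ distinct generators of $\mathcal U$ as responses. Every permutation of $E$ is an isometry of $\mathcal U$, so the choice of generators does not matter. Lemma 4 assigns at most $L+3\le3(L+1)$ tests to a request of cost $L+1$. The run therefore yields at most $3Q$ tests, indexed by the observations. They depend only on the covariates and the randomness of the procedure.

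A response comes from $A$ only if $X_i^{(j)}\le1/64$ for all $j\in J$. A test can thus fail for the actual responses only if it detects every covariate in $J$. On the event of Lemma 5, this happens for at most a fraction $\rho^s$ of the sets $J$. Since $3Q\rho^s=\delta$, with probability at least $1-3\delta$ the responses are distinct and all tests are passed.

*The actual run.* On this event, identify the reference generators with the actual responses. By induction over the operations, the actual run coincides with the reference run and all available points are safe. Lemma 2 handles distances, and Lemma 4 handles means. In particular, the prediction is safe.

Finally, $\varphi(X_0)=1$ with probability at least $128^{-s}=4\delta$. With probability at least $\delta$, the prediction is therefore safe while the target is $u/k$. By Lemma 2 and the rescaling, the risk averaged over $J$ is at least $3\delta/(16r)$. ∎

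The proof uses only two properties of $\varphi$: it vanishes unless $x^{(j)}\le1/64$ for all $j\in J$, and it equals one when $x^{(j)}\le1/128$ for all $j\in J$. We may therefore choose $\varphi$ Lipschitz, which makes the conditional Fréchet function Lipschitz in $x$. Its minimizer is well separated by (F1). We may also mix in a law with full support, with weight $\varepsilon$. This changes $m$ by at most $\varepsilon$ and the law of the sample by at most $n\varepsilon$ in total variation. For small $\varepsilon$, the bound $c/r$ thus holds for laws that satisfy the smoothness, separation and support assumptions of Bulté and Sørensen (2024).

### A.6. Positive definite matrices

*Proof of Theorem 2.* Use the parameters (7). For small $c$, the bound on $Q$ gives $\rho p\ge64\max\{1,\log n\}$, so $r\le C\log(2Q)$. Choose $J$ and the indicator $\varphi$ as above, and fix a $k$-dimensional subspace $W\subset\mathbb R^r$. Let $v_i$ be uniform on the unit sphere of $W$ if $\varphi(X_i)=1$, and on that of $\mathbb R^r$ otherwise. Set $Y_i=\exp(\beta v_iv_i^\top)$.

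We work with $d(P,P')=\|\log(P^{-1/2}P'P^{-1/2})\|_F$ and divide by $2\beta$ at the end. The space $\Omega$ is the ball of radius $\beta$ about the identity. Where $\varphi=1$, the regression function is $m_W=\exp(\beta\Pi_W/k)$, with $\Pi_W$ the projection on $W$. This follows from (F3), rotational symmetry in $W$, and the fact that $\log\det$ is affine along geodesics.

For the analysis, draw $r$ further uniform unit vectors in $\mathbb R^r$, with index set $N$, and $2k$ further uniform unit vectors in $W$. Let $A$ index all vectors drawn from $W$. Almost surely, any $r$ of the vectors with at most $k$ indices in $A$ are linearly independent. Fix such vectors. Below, $O(\cdot)$ refers to $\beta\to\infty$. Its constants may depend on the vectors, but not on the weights.

*Means.* For weights summing to one, use (6) to define
$$P(b,\tau)=e^{\beta\tau}\Big(\sum_{i\in N}v_iv_i^\top+\sum_{i\in H}e^{\beta b_i}v_iv_i^\top\Big).$$
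We claim that if $H$ and $\nu$ pass, the weighted mean of the responses is within $O(\sqrt\beta)$ of $P(b,\tau)$.

The weights are a convex combination of probability vectors $b+\tau\mathbb 1_S$, where each $S\supset H$ is an $r$-set that passes. If $\tau=0$, obtain $S$ by completing $H$ from $N$. Let $V$ be the invertible matrix with columns $v_i$, $i\in S$. The map $y\mapsto V\operatorname{diag}(e^y)V^\top$ embeds $\mathbb R^S$ isometrically. For each observation $i\in S$, it sends $\beta e_i$ to within $O(1)$ of $Y_i$. It sends $\beta(b+\tau\mathbb 1_S)$ to within $O(1)$ of $P(b,\tau)$.

By (F2), the mean of each component is within $O(1)$ of $P(b,\tau)$. All distances involved are $O(\beta)$, so $P(b,\tau)$ minimizes the Fréchet function of each component up to $O(\beta)$. The same then holds for their mixture, and (F1) proves the claim.

*Distances.* Let $P=P(b,\tau)$ and $P'=P(b',\tau')$, where $H\cup H'$ has at most $k$ indices in $A$. By the Cauchy–Binet formula, the coefficient of $\zeta^l$ in $\det(P+\zeta P')$ is
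$$\sum_{T,T'}\det(v_i:i\in T\cup T')^2\exp\Big\{\beta\sum_{i\in T}(b_i+\tau)+\beta\sum_{i\in T'}(b_i'+\tau')\Big\}.$$
The sum is over disjoint sets $T\subset N\cup H$ and $T'\subset N\cup H'$, of sizes $r-l$ and $l$. All these determinants are nonzero. The logarithm of the coefficient is therefore $\beta M_l+O(1)$, where the maximal exponent $M_l$ does not depend on the vectors.

The same coefficient equals $\det P$ times the $l$th elementary symmetric function of the eigenvalues of $P^{-1}P'$. Hence the $l$th largest eigenvalue has logarithm $\beta(M_l-M_{l-1})+O(1)$, and
$$d(P,P')=\beta D+O(1),\qquad D^2=\sum_{l=1}^r(M_l-M_{l-1})^2.\tag{8}$$
Here $D$ depends only on $(b,\tau)$ and $(b',\tau')$. It satisfies the triangle inequality, since (8) holds for all pairs when the vectors are in general position in $\mathbb R^r$.

*Distance to the target.* Suppose that $H$ passes. Choose $k$-sets $A',A''\subset A$ with intersection $H\cap A$. Both $P(\mathbb 1_{A'}/k,0)$ and $P(\mathbb 1_{A''}/k,0)$ are within $O(1)$ of $m_W$, and (8) applies between $P(b,\tau)$ and each of them.

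The value of $D$ between $(\mathbb 1_{A'}/k,0)$ and $(\mathbb 1_{A''}/k,0)$ is $\sqrt{2(k-|H\cap A|)}/k$. To see this, evaluate it with vectors in general position, using the embedding above for an $r$-set containing $A'\cup A''$. The triangle inequality for $D$ now gives
$$d(P(b,\tau),m_W)\ge\beta\sqrt{3/(4r)}-O(1).\tag{9}$$

*Comparison of runs.* Define a reference run by answering each distance query with $D/2$ plus an independent $N(0,\sigma^2)$ error. A response is treated as a mean with a single positive weight. This run depends on neither $J$, the vectors nor $\beta$, and its requests generate at most $2Q$ tests. As in Section A.5, they are all passed with probability at least $1-2\delta$.

As long as the tests are passed, each actual rescaled distance differs from $D/2$ by $O(\beta^{-1/2})$. There are at most $(n+Q)^2$ distances. Couple the Gaussian answers of the two runs maximally, one at a time. Given the vectors, the probability that the runs separate before a test fails is $O\{(n+Q)^2/(\sigma\sqrt\beta)\}$, uniformly over procedures.

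By (9) and dominated convergence, the rescaled risk averaged over $J$ is at least $3\delta/(16r)-o(1)$ as $\beta\to\infty$, again uniformly over procedures. Taking $\beta$ large completes the proof. ∎

## References

Ardila, F., Klivans, C. (2006). The Bergman complex of a matroid and phylogenetic trees. *J. Combin. Theory Ser. B* 96.

Bačák, M. (2014). Computing medians and means in Hadamard spaces. *SIAM J. Optim.* 24.

Bhattacharya, A., Jaiswal, R., Kumar, A. (2018). Faster algorithms for the constrained $k$-means problem. *Theory Comput. Syst.* 62.

Breiman, L. (2001). Random forests. *Mach. Learn.* 45.

Bridson, M. R., Haefliger, A. (1999). *Metric Spaces of Non-Positive Curvature*. Springer.

Brunel, V.-E., Serres, J. (2024). Concentration of empirical barycenters in metric spaces. arXiv:2303.01144.

Bulté, M., Sørensen, H. (2024). Medoid splits for efficient random forests in metric spaces. *Comput. Statist. Data Anal.* 198. arXiv:2306.17031.

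Capitaine, L., Bigot, J., Thiébaut, R., Genuer, R. (2024). Fréchet random forests for metric space valued regression with non Euclidean predictors. *J. Mach. Learn. Res.* 25.

Chalopin, J., Chepoi, V., Hirai, H., Osajda, D. (2020). Weakly modular graphs and nonpositive curvature. *Mem. Amer. Math. Soc.* 268.

Criscitiello, C., Boumal, N. (2023). Curvature and complexity: better lower bounds for geodesically convex optimization. arXiv:2306.02959.

Escande, P. (2024). On the concentration of the minimizers of empirical risks. arXiv:2304.00809.

Hardt, M., Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Conference on Learning Theory*. arXiv:1211.1041.

Hirai, H. (2021). A nonpositive curvature property of modular semilattices. arXiv:1905.01449.

Inaba, M., Katoh, N., Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Symposium on Computational Geometry*.

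Kumar, A., Sabharwal, Y., Sen, S. (2010). Linear-time approximation schemes for clustering problems in any dimensions. *J. ACM* 57.

Moussong, G. (1988). *Hyperbolic Coxeter Groups*. PhD thesis, Ohio State University.

Petersen, A., Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Qiu, R., Yu, Z., Zhu, R. (2024). Random forest weighted local Fréchet regression with random objects. *J. Mach. Learn. Res.* 25.

Schötz, C. (2026). Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501.

Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.

Svitkina, Z., Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

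Zhou, Y. (2026). Geodesic causal forests: learning heterogeneous treatment effects for random objects. arXiv:2611.33350.
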